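\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ues}{\hat{\mathfrak{u}}_\Delta}
\begin{document}
\title{A short proof of the extremal shift estimate for continuous-time
stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a zero-sum game with a Lipschitz terminal payoff and a controlled
generator of L\'evy--Khintchine type, together with a model game of the same
kind. The drifts are bounded, Lipschitz in the state and uniformly continuous in
time, the variance rates are bounded, and one of the drifts satisfies the Isaacs
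condition. A theorem of Averboukh bounds the limiting outcome of the extremal
shift strategy by a $u$-stable function of the model game plus an explicit
error. We give a short proof for the same strategy and the same constants. The
model is reduced to a discrete-time Markov chain, and on each step the game and
the model are moved one after the other. The estimate then follows from one
inequality, used twice, for the distance from a single process to a point at
rest.
\end{abstract}

\section{Introduction}

Zero-sum games in continuous time may be driven by a differential equation, by a
diffusion or by a Markov chain, and each kind has its own theory of the value
(see \cite{KS}, \cite{Elliott} and \cite{Zachrisson} respectively). It is
natural to ask how well one can play a game knowing only the solution of another
game, whose dynamics is close but possibly of a different kind.

The standard tool is the extremal shift of Krasovskii and Subbotin \cite{KS}:
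the player runs a model of the system and steers the real state towards it.
Krasovskii and Kotelnikova \cite{KK} used a diffusion as a model for a
differential game. Averboukh \cite{Av_markov} used a differential game as a model
for a Markov game of interacting particles, a problem studied earlier by
Kolokoltsov \cite{Kol}. The general result is Theorem~1 of Averboukh's paper
\cite{Av}, where both dynamics have generators of L\'evy--Khintchine type.
Related constructions were later applied to nonzero-sum games \cite{Av_public}
and to mean field type games \cite{Av_lattice}.

The proof in \cite{Av} is the only one known to us in this generality. It glues
pieces of model motions into a continuous-time process and transfers its
martingale problem to the probability space of the game (Definition~5,
Proposition~1 and Lemma~1 there; we use the numbering of the arXiv version). It
then finds the leading term of the mean-square increments of both processes
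(Lemmas~2 and~3), expands the squared distance into six terms and estimates them
(Lemma~4). The proofs for the Markov game in \cite{Av_markov} and for the
deterministic case in \cite{MO} rest on the same kind of expansion.

In this paper the two processes never move at the same time. Let $X_l$ and $Y_l$
be the states of the game and of the model at the $l$-th time of control
correction. We follow the route
\[
(X_l,Y_l)\ \longrightarrow\ (X_{l+1},Y_l)\ \longrightarrow\ (X_{l+1},Y_{l+1}).
\]
On the first leg the point at rest is $Y_l$, which is already known at the start
of the step. On the second leg it is $X_{l+1}$. This point can be treated as a
constant, because the law of the model is prescribed conditionally on the whole
path of the game. So each leg is Dynkin's formula for one process and the
function $z\mapsto|z-a|^2$. No product of the two increments appears, and of each
increment we need to know only that it is small. No continuous-time model has to
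be built either, since only its one-step transition probabilities enter. Under
the assumptions of \cite{Av} this proves the theorem with its stated constants,
together with an explicit bound for each partition. It also removes a factor~$2$
that is left unaccounted for in the original computation
(see Remark~\ref{rem_two}).

The theorem and the strategy are due to Averboukh. The saddle point inequality
(Lemma~\ref{lm_saddle} below) and the plan of iterating a one-step estimate come
from \cite{KS} and \cite{Av}. Varying one process while the other is frozen is a
familiar device in the duality theory of martingale problems
\cite[Section~4.4]{EK} and in B\'enilan's uniqueness proof for integral solutions
\cite{Benilan}. What we add is its use for the extremal shift. No result of these
works is needed in the proof.

Section~\ref{sect_def} fixes the class of games and the assumptions.
Section~\ref{sect_shift} describes the strategy and states the theorem. The proof
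is in Section~\ref{sect_proof}.

\section{Definitions and assumptions}\label{sect_def}

The setting is that of \cite{Av}. We write $|\cdot|$ for the Euclidean norm and
$\|\zeta\|\triangleq(\E|\zeta|^2)^{1/2}$ for a random vector $\zeta$. The players
choose controls $u\in U$ and $v\in V$. The game ($i=1$) and the model ($i=2$)
have the generators
\begin{multline*}
L^i_t[u,v]\varphi(x)=\tfrac12\langle G^i\nabla,\nabla\rangle\varphi(x)
+\langle f^i,\nabla\varphi(x)\rangle\\
+\int_{\rd}\bigl[\varphi(x+y)-\varphi(x)
-\langle y,\nabla\varphi(x)\rangle\mathbf{1}_{|y|\le1}\bigr]\nu^i(dy).
\end{multline*}
The nonnegative symmetric matrix $G^i$, the vector $f^i$ and the L\'evy measure
$\nu^i$ depend on $(t,x,u,v)\in[0,T]\times\rd\times U\times V$. The variance rate
and the drift are
\[
\Sigma^i\triangleq\operatorname{tr}G^i+\int_{\rd}|y|^2\nu^i(dy),\qquad
b^i\triangleq f^i+\int_{|y|>1}y\,\nu^i(dy).
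\]
For $\vartheta_a(x)\triangleq|x-a|^2$ direct substitution gives
\begin{equation}\label{quad}
L^i_t[u,v]\vartheta_a(x)=\Sigma^i(t,x,u,v)+2\langle x-a,b^i(t,x,u,v)\rangle .
\end{equation}
The payoff $\E g(X(T))$ is minimized by the first player and maximized by the
second. The following conditions are in force throughout.
\begin{itemize}
\item[(A1)] $U$ and $V$ are compact metric spaces, $G^i$ and $f^i$ are
continuous, and $\nu^i$ is weakly continuous.
\item[(A2)] $\Sigma^i\le M_0^i$, $|b^i|\le M_1^i$, and $b^i$ is Lipschitz in $x$
with constant $K^i$.
\item[(A3)] The supremum $\alpha(\delta)$ of $|b^i(s,x,u,v)-b^i(t,x,u,v)|$ over
$|s-t|\le\delta$ and all $i,x,u,v$ tends to $0$ as $\delta\downarrow0$.
\item[(A4)] $g$ is Lipschitz with constant $R$.
\item[(A5)] For $\iota=1$ or for $\iota=2$, and for all $t,x,\xi$,
\[
\min_{u\in U}\max_{v\in V}\langle\xi,b^\iota(t,x,u,v)\rangle
=\max_{v\in V}\min_{u\in U}\langle\xi,b^\iota(t,x,u,v)\rangle .
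\]
\end{itemize}
If (A5) holds for both indices, we take $\iota=1$. As in \cite{Av}, the saddle
points in (A5) are understood to admit a Borel selection; this is automatic for
continuous $b^\iota$. Fix classes of test functions
$\mathcal{D}^i\subset C^2(\rd)$ that contain $C^2_b(\rd)$ and all $\vartheta_a$.

\begin{De}\label{def_motion}
Let $Z$ be a measurable adapted process on a time interval $[s_0,s_1]$, and let
$\lambda$ be a progressively measurable process whose values are probabilities on
$U\times V$. We call $Z$ an \emph{$L^i$-motion with control $\lambda$} if
\begin{equation}\label{mart}
\varphi(Z(s))-\int_{s_0}^s\int_{U\times V}L^i_\tau[u,v]\varphi(Z(\tau))\,
\lambda(\tau,d(u,v))\,d\tau
\end{equation}
is a martingale for each $\varphi\in\mathcal{D}^i$.
\end{De}
We write $b^i(t,x,\lambda(s))$ for the average of $b^i(t,x,\cdot,\cdot)$ with
respect to $\lambda(s)$.

A \emph{strategy} $\mathfrak{u}$ of the first player on $[t_0,T]$ consists of a
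filtered space $(\Omega^U,\mathcal{F}^U,\{\mathcal{F}^U_s\})$ and, for every
c\`adl\`ag path $x(\cdot)$, of a probability $P^U_{x(\cdot)}$ and a progressively
measurable $U$-valued process $u_{x(\cdot)}$ on this space. The dependence on
$x(\cdot)$ is measurable and nonanticipative: if two paths agree up to time $t$,
then the probabilities agree on $\mathcal{F}^U_t$ and the controls agree almost
surely up to time $t$. A strategy $\mathfrak{v}$ of the second player is defined
likewise.

\begin{De}\label{def_real}
A \emph{realization} for $\mathfrak{u}$, $\mathfrak{v}$ and $(t_0,x_0)$ is given
by a further filtered space $\Omega^X$, a probability on
$\Omega^X\times\Omega^U\times\Omega^V$ with the product filtration
$\{\mathcal{F}_s\}$, and a c\`adl\`ag process $X$ such that
\begin{enumerate}
\item $X(t_0)=x_0$, and $X$ is an $L^1$-motion whose control is the Dirac measure
at $(u_{X(\cdot)}(s,\omega^U),v_{X(\cdot)}(s,\omega^V))$;
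\item given $X(\cdot)=x(\cdot)$, the conditional law of $\omega^U$ is
$P^U_{x(\cdot)}$ and that of $\omega^V$ is $P^V_{x(\cdot)}$.
\end{enumerate}
\end{De}
Let $J^*(t_0,x_0,\mathfrak{u},\mathfrak{v})$ and
$J_*(t_0,x_0,\mathfrak{u},\mathfrak{v})$ be the supremum and the infimum of
$\E g(X(T))$ over all realizations. The upper and lower values are
${\rm Val}_+\triangleq\inf_{\mathfrak{u}}\sup_{\mathfrak{v}}J^*$ and
${\rm Val}_-\triangleq\sup_{\mathfrak{v}}\inf_{\mathfrak{u}}J_*$.

\section{Extremal shift with a discrete-time model}\label{sect_shift}

\begin{De}\label{def_stable}
A function $c_+:[0,T]\times\rd\to\mathbb{R}$ is \emph{$u$-stable with respect to
$L^2$} if $c_+(T,\cdot)=g$ and the following holds for all $t<\theta$. For each
$y\in\rd$ and $v\in V$ there is an $L^2$-motion $Y^{t,\theta}_{y,v}$ on
$[t,\theta]$ that starts at $y$, has a control concentrated on $U\times\{v\}$,
and satisfies
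\begin{equation}\label{stable}
\E\,c_+(\theta,Y^{t,\theta}_{y,v}(\theta))\le c_+(t,y).
\end{equation}
Moreover, $(y,v)\mapsto\E\varphi(Y^{t,\theta}_{y,v}(\theta))$ is Borel for each
$\varphi\in C^2_b(\rd)$.
\end{De}
Definition~3 of \cite{Av} implies this one; its further measurability
requirements will not be needed. A \emph{$v$-stable} function $c_-$ is defined by
exchanging the roles of the players and reversing inequality~\eqref{stable}.

Fix a $u$-stable function $c_+$ and a partition
$\Delta=\{t_0<\dots<t_r=T\}$ with mesh $d(\Delta)$. For $x,y\in\rd$ put
\[
\varpi_l(x,y,u,v)\triangleq
\begin{cases}
\langle x-y,b^1(t_l,x,u,v)\rangle,&\iota=1,\\
\langle x-y,b^2(t_l,y,u,v)\rangle,&\iota=2.
\end{cases}
\]
Let $(u_l[x,y],v_l[x,y])$ be any Borel selection of saddle points of this
function, and let $\varpi^*_l(x,y)$ be its saddle value. Thus, for all $w\in U$
and $v\in V$,
\begin{equation}\label{saddle}
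\varpi_l(x,y,u_l[x,y],v)\le\varpi_l^*(x,y)\le\varpi_l(x,y,w,v_l[x,y]).
\end{equation}
Denote by $Q_l(x,y,\cdot)$ the law of $Y^{t_l,t_{l+1}}_{y,v_l[x,y]}(t_{l+1})$. By
the last requirement of Definition~\ref{def_stable} and the monotone class
theorem, $Q_l$ is a Borel kernel.

\begin{De}\label{def_shift}
A strategy $\ues$ is an \emph{extremal shift strategy} if there are random
vectors $Y_0,\dots,Y_r$ with the following properties.
\begin{enumerate}
\item $Y_l$ is a function of $x(t_0),\dots,x(t_l)$ and $\omega^U$, measurable
when $\Omega^U$ carries $\mathcal{F}^U_{t_l}$.
\item Under $P^U_{x(\cdot)}$ the sequence $(Y_l)$ is a Markov chain with
$Y_0=x(t_0)$ and transition probabilities $Q_l(x(t_l),\cdot,\cdot)$.
\item $u_{x(\cdot)}(s)=u_l[x(t_l),Y_l]$ for $s\in[t_l,t_{l+1})$.
\end{enumerate}
\end{De}
Such a strategy exists: take for $Y_l$ the coordinates on
$\Omega^U=(\rd)^{r+1}$, let $\mathcal{F}^U_s=\sigma(Y_l:t_l\le s)$, and let
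$P^U_{x(\cdot)}$ be the law of the chain. The strategy of \cite[(5), (6)]{Av} is
also of this form. Its model is continued from the state $y$ at time $t_l$ by the
motion $Y^{t_l,t_{l+1}}_{y,v_l[x(t_l),y]}$, so one takes for $Y_l$ the state of
that model at time $t_l$.

The constants of \cite{Av} are
\begin{gather*}
\varkappa\triangleq\sup_{t,x,u,v}|b^1(t,x,u,v)-b^2(t,x,u,v)|^2,\qquad
\Theta\triangleq\varkappa+M_0^1+M_0^2,\\
\beta\triangleq2+2K^\iota,\qquad C\triangleq\sqrt{Te^{\beta T}} .
\end{gather*}
To measure the effect of the mesh we put
$N\triangleq\max\{1,M_1^1,M_1^2,K^1,K^2\}$ and
\[
\rho=\rho(\delta)\triangleq\alpha(\delta)
+N\Bigl(\sqrt{(M_0^1+M_0^2)\delta}+2N\delta\Bigr).
\]
By (A3), $\rho(\delta)\to0$ as $\delta\downarrow0$.

\begin{Th}\label{th_main}
Assume {\rm(A1)--(A5)}, and let $c_+$ be $u$-stable with respect to $L^2$. For
every $(t_0,x_0)\in[0,T]\times\rd$, every extremal shift strategy $\ues$ with
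$d(\Delta)\le\delta$ and every strategy $\mathfrak{v}$,
\[
J^*(t_0,x_0,\ues,\mathfrak{v})\le c_+(t_0,x_0)+RC\sqrt{\Theta+6\rho+6\rho^2}.
\]
In particular,
\[
\lim_{\delta\downarrow0}\ \sup_{d(\Delta)\le\delta,\ \mathfrak{v}}
J^*(t_0,x_0,\ues,\mathfrak{v})\le c_+(t_0,x_0)+RC\sqrt{\Theta}.
\]
\end{Th}

\begin{corollary}
Assume {\rm(A1)--(A5)}. If $c_+$ is $u$-stable with respect to $L^2$, then
${\rm Val}_+\le c_++RC\sqrt\Theta$. If $c_-$ is $v$-stable with respect to $L^2$,
then ${\rm Val}_-\ge c_--RC\sqrt\Theta$.
\end{corollary}

The second inequality of Theorem~\ref{th_main} is Theorem~1 of \cite{Av}. It
gives the bound for ${\rm Val}_+$ at once. The bound for ${\rm Val}_-$ is the
same statement for the payoff $-g$ with the roles of the players exchanged.
Condition (A5) survives the exchange, as one sees on replacing $\xi$ by $-\xi$.

\section{Distance between the game and the model}\label{sect_proof}

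The first lemma records what the choice of $u_l$ and $v_l$ achieves. Put
\[
D(x,y)\triangleq K^\iota|x-y|^2+\sqrt{\varkappa}\,|x-y| .
\]

\begin{Lm}\label{lm_saddle}
There is a Borel function $H_l$ of at most quadratic growth such that, for all
$x,y\in\rd$, $w\in U$ and $v\in V$,
\begin{align*}
\langle x-y,b^1(t_l,x,u_l[x,y],v)\rangle&\le H_l(x,y),\\
\langle y-x,b^2(t_l,y,w,v_l[x,y])\rangle&\le D(x,y)-H_l(x,y).
\end{align*}
\end{Lm}
\begin{proof}
The functions $\langle x-y,b^1(t_l,x,\cdot,\cdot)\rangle$ and
$\langle x-y,b^2(t_l,y,\cdot,\cdot)\rangle$ differ by at most $D(x,y)$, and one
of them is $\varpi_l$. By \eqref{saddle} we can take $H_l=\varpi_l^*$ if
$\iota=1$, and $H_l=\varpi_l^*+D$ if $\iota=2$.
\end{proof}

The second lemma concerns one motion and a point at rest.

\begin{Lm}\label{lm_one}
Let $Z$ be an $L^i$-motion with control $\lambda$ on an interval containing
$[t,t+h]$, where $h\le\delta$. Then $Z$ is square integrable and
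\begin{equation}\label{incr}
N\|Z(t+h)-Z(t)\|\le\rho .
\end{equation}
Further, let $a$ be a square integrable $\mathcal{F}_t$-measurable vector, and
let $H$ be an integrable random variable such that
$\langle Z(t)-a,b^i(t,Z(t),\lambda(s))\rangle\le H$ for $s\in[t,t+h)$. Then
\begin{equation}\label{one}
\|Z(t+h)-a\|^2\le\|Z(t)-a\|^2
+h\bigl[M_0^i+2\E H+2\rho\,(1+\|Z(t)-a\|)\bigr].
\end{equation}
\end{Lm}
\begin{proof}
Put $B(s)\triangleq b^i(s,Z(s),\lambda(s))$ and
$n(s)\triangleq Z(s)-\int_{s_0}^sB(\tau)d\tau$. By \eqref{quad}, the process
\eqref{mart} for $\varphi=\vartheta_a$ has the form
\[
m_a=m_0-2\langle a,n\rangle+|a|^2 .
\]
It is a martingale for every constant $a$, so $n$ is a martingale and $\E|Z(s)|$
is bounded. As $\E m_0$ is constant, $\|Z(s)\|$ is bounded too. Hence $n$ is
square integrable, and $m_a$ is a martingale from time $t$ on for any square
integrable $\mathcal{F}_t$-measurable $a$. Thus, for $s\in[t,t+h]$,
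\begin{equation}\label{dynkin}
\|Z(s)-a\|^2\le\|Z(t)-a\|^2+M_0^ih
+2\int_t^s\E\langle Z(\tau)-a,B(\tau)\rangle\,d\tau .
\end{equation}

For $a=Z(t)$ this shows that $S\triangleq\sup_{s\in[t,t+h]}\|Z(s)-Z(t)\|$
satisfies $S^2\le M_0^ih+2NhS$. Therefore $S\le\sqrt{M_0^ih}+2Nh$, and so
$\alpha(\delta)+NS\le\rho$. This proves \eqref{incr}.

For general $a$ put $B_0(\tau)\triangleq b^i(t,Z(t),\lambda(\tau))$ and write
\begin{multline*}
\langle Z(\tau)-a,B(\tau)\rangle=\langle Z(t)-a,B_0(\tau)\rangle\\
+\langle Z(\tau)-Z(t),B(\tau)\rangle+\langle Z(t)-a,B(\tau)-B_0(\tau)\rangle .
\end{multline*}
Since $|B|\le N$ and $\|B(\tau)-B_0(\tau)\|\le\alpha(\delta)+NS\le\rho$, the three
terms have expectations at most $\E H$, $\rho$ and $\rho\|Z(t)-a\|$. Inserting
this in \eqref{dynkin} gives \eqref{one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Fix a realization. Put $X_l\triangleq X(t_l)$, and evaluate the vectors $Y_l$ of
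Definition~\ref{def_shift} at $x(\cdot)=X(\cdot)$. Then $Y_l$ is
$\mathcal{F}_{t_l}$-measurable. By condition~2 of Definition~\ref{def_real},
\begin{equation}\label{cond}
{\rm Law}\bigl(Y_{l+1}\mid X(\cdot),Y_0,\dots,Y_l\bigr)=Q_l(X_l,Y_l,\cdot).
\end{equation}
Lemma~\ref{lm_one} shows that all $X_l$ and $Y_l$ are square integrable. Put
$e_l\triangleq\|X_l-Y_l\|^2$. For a fixed $l$ write $h=t_{l+1}-t_l$,
$H=H_l(X_l,Y_l)$ and $D=D(X_l,Y_l)$.

\emph{The game moves.} Apply Lemma~\ref{lm_one} to $Z=X$ and $a=Y_l$. Its
hypothesis is the first inequality of Lemma~\ref{lm_saddle}, so
\begin{equation}\label{leg1}
\|X_{l+1}-Y_l\|^2\le e_l+h\bigl[M_0^1+2\E H+2\rho(1+\sqrt{e_l})\bigr].
\end{equation}

\emph{The model moves.} Fix points $x,y,x'\in\rd$ and apply Lemma~\ref{lm_one} to
$Z=Y^{t_l,t_{l+1}}_{y,v_l[x,y]}$ and $a=x'$. By the second inequality of
Lemma~\ref{lm_saddle}, its hypothesis holds with the constant bound
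$D(x,y)-H_l(x,y)+N|x'-x|$. Hence
\begin{multline*}
\int|y'-x'|^2Q_l(x,y,dy')\le|y-x'|^2+h\bigl[M_0^2+2D(x,y)-2H_l(x,y)\\
+2N|x'-x|+2\rho(1+|y-x'|)\bigr].
\end{multline*}
Substitute $(x,y,x')=(X_l,Y_l,X_{l+1})$ and take expectations. By \eqref{cond}
the left-hand side becomes $e_{l+1}$. By \eqref{incr} we have
$N\|X_{l+1}-X_l\|\le\rho$, and so $\|Y_l-X_{l+1}\|\le\sqrt{e_l}+\rho$. Therefore
\begin{equation}\label{leg2}
e_{l+1}\le\|X_{l+1}-Y_l\|^2
+h\bigl[M_0^2+2\E D-2\E H+2\rho(2+\sqrt{e_l}+\rho)\bigr].
\end{equation}

When \eqref{leg1} and \eqref{leg2} are added, $H$ cancels. Using
$2\E D\le(2K^\iota+1)e_l+\varkappa$ and $4\rho\sqrt{e_l}\le e_l+4\rho^2$, we get
\[
e_{l+1}\le(1+\beta h)e_l+h(\Theta+6\rho+6\rho^2).
\]
Since $e_0=0$, iteration gives
\begin{equation}\label{dist}
e_r\le C^2(\Theta+6\rho+6\rho^2).
\end{equation}

\emph{The payoff.} For a fixed path $x(\cdot)$ put $g_r\triangleq g$ and
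$g_l(y)\triangleq\int g_{l+1}(y')\,Q_l(x(t_l),y,dy')$. By (A4) and \eqref{incr}
these functions have at most linear growth. Backward induction and
\eqref{stable} give $g_l\le c_+(t_l,\cdot)$. By \eqref{cond},
$\E(g(Y_r)\mid X(\cdot)=x(\cdot))=g_0(x_0)\le c_+(t_0,x_0)$. Consequently,
\[
\E g(X(T))\le\E g(Y_r)+R\,\E|X_r-Y_r|\le c_+(t_0,x_0)+R\sqrt{e_r},
\]
and \eqref{dist} completes the proof.
\end{proof}

\begin{Remark}\label{rem_two}
In \cite{Av} the product of the two increments is bounded through their squares.
This produces $2(M_0^1+M_0^2)$ in formula (16) there, while formula (20) continues
with $M_0^1+M_0^2$. The factor cannot be removed using only the two martingale
problems. Indeed, take $d=1$ and $L^1=L^2=\frac12\partial_x^2$, with $K^i=0$ and
$M_0^i=1$. For a Wiener process $W$, the motions $X=W$ and $Y=-W$ satisfy
$\|X(T)-Y(T)\|^2=4T$, which exceeds $C^2\Theta=2Te^{2T}$ for small $T$.
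Property~\eqref{cond} excludes such a coupling. The second leg above uses it, and
this is why the constant stated in \cite{Av} is correct.
\end{Remark}

\end{document}
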